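\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\onehalfspacing

\title{\bf The worst-case length of Sylvester-type criteria for linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sylvester's criterion turns a matrix inequality into a list of polynomial inequalities. We determine how long such a list must be, in the worst case, when the entries of a real symmetric matrix are affine functions of $d$ unknowns. The list is fixed in advance and has no auxiliary variables, but its degrees are unrestricted. It is known that $d$ strict inequalities suffice to express that the matrix is positive definite. We prove that $1+d(d-1)/2$ nonstrict inequalities suffice to express that it is positive semidefinite, whatever its size, and that for every $d$ some intersection of ellipsoids needs this many. The same number is the sharp bound for basic closed semialgebraic sets of constant local dimension, which answers a question of Averkov and Br\"ocker. For matrices of a given size, we find the worst-case length within a factor of four. We also prove a converse of Sylvester's criterion: every finite system of nonstrict polynomial inequalities in $x$ is equivalent to a matrix inequality that is affine in $x$ and $\|x\|^2$. We apply the results to matrix completion and nonlinear semidefinite programs.
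\end{abstract}

\medskip
\noindent{\bf Keywords}: matrix completion; polynomial inequality; positive semidefinite; spectrahedron

\section{Classic scalar criteria and the new results}\label{sec1}

\subsection{Review of scalar criteria}

All matrices and polynomials in this paper are real. We write $X\succ0$ if the symmetric matrix $X$ is positive definite (PD), and $X\succeq0$ if it is positive semidefinite (PSD). For an $m\times m$ matrix, Sylvester's criterion expresses $X\succ0$ through the $m$ leading principal minors, and $X\succeq0$ through all $2^m-1$ principal minors \citep{horn2012}. \citet{zhang2025} reduce the second number to $m(m+1)/2$ by letting the choice of minors depend on $X$. They use their criterion to describe the range of the unknown entries of a PSD matrix, and to replace a PSD constraint in an optimization problem by scalar constraints. Because the minors depend on $X$, these descriptions split into cases.

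In such applications the matrix can be large while the number $d$ of unknowns is small. We ask how many scalar inequalities are needed if no cases are allowed. For a list $f=(f_1,\ldots,f_N)$ of functions, let $\{f\geq0\}$ denote the set where all $f_i$ are nonnegative, and define $\{f>0\}$ likewise.

\begin{definition}\label{def::criterion}
A criterion of length $N$ for a set $S\subseteq\R^d$ is a list $f$ of $N$ polynomials with $S=\{f\geq0\}$. If a criterion exists, then $S$ is basic closed, and $\ell(S)$ denotes the least length of a criterion. A set $\{f>0\}$, with $f$ a finite list of polynomials, is basic open.
\end{definition}

\begin{definition}\label{def::pencil}
A pencil of size $m$ on $\R^d$ is a map $A(x)=A_0+x_1A_1+\cdots+x_dA_d$ with symmetric $m\times m$ coefficients. The condition $A(x)\succeq0$ is a linear matrix inequality, and its solution set is a spectrahedron.
\end{definition}

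By Sylvester's criterion, a spectrahedron is basic closed and $\{x:A(x)\succ0\}$ is basic open. Another classical criterion has length $m$:
\begin{equation}\label{eq::charpoly}
X\succeq0\quad\Longleftrightarrow\quad e_1(X)\geq0,\ \ldots,\ e_m(X)\geq0,
\end{equation}
where $e_k(X)$ is the sum of the principal minors of order $k$. Indeed, these sums are the coefficients of $\det(tI+X)$, which has no positive root when they are nonnegative. \citet{cimpric2012} and \citet{huang2024} study further scalar descriptions, whose lengths also grow with $m$.

Bounds that do not involve $m$ come from Theorem \ref{thm::bs} below, due to \citet{brocker1991} and \citet{scheiderer1989}; see also \citet[Sections 6.5 and 10.4]{bochnak1998}.

\begin{theorem}[Br\"ocker--Scheiderer]\label{thm::bs}
Let $V\subseteq\R^d$ be a real algebraic set of dimension $e\geq1$. (i) The intersection of $V$ with a basic open set equals $V\cap\{f>0\}$ for a list $f$ of $e$ polynomials. (ii) The intersection of $V$ with a basic closed set equals $V\cap\{f\geq0\}$ for a list $f$ of $e(e+1)/2$ polynomials.
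\end{theorem}

Part (i) settles the PD case: $d$ strict inequalities suffice, and the open orthant is known to need $d$. Part (ii) is sharp for general sets, but the examples of \citet{scheiderer1989} have pieces of all dimensions $1,\ldots,d$. A convex set has the same dimension near each of its points, and for polyhedra far fewer inequalities suffice. After work of \citet{grotschel2003} and \citet{bosse2005}, \citet{averkov2012} proved that $\ell(S)\leq d$ for a $d$-dimensional polyhedron. They raise the question of whether the bound $d$ holds for all basic closed sets of constant local dimension. They report the upper bounds $2$ and $4$ for $d=2$ and $d=3$, from the 1990 diploma thesis of A.~Pauluhn, and remark that nothing more seems to be known.

\subsection{Statement of the new results}

Define
\[
N_d=1+\frac{d(d-1)}2,
\]
so that $N_d=1,2,4,7,11$ for $d=1,\ldots,5$. Theorem \ref{thm::main} is the main result.

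\begin{theorem}\label{thm::main}
Let $d\geq1$.

(i) If a basic closed set $S\subseteq\R^d$ either has empty interior or is the closure of its interior, then $\ell(S)\leq N_d$. In particular, this holds for every spectrahedron in $\R^d$.

(ii) There is a compact spectrahedron $S\subseteq\R^d$ with nonempty interior, an intersection of $N_d$ ellipsoids, for which $\ell(S)=N_d$. Moreover, $S\neq\{f\geq0\}$ for every list $f$ of fewer than $N_d$ real-analytic functions on $\R^d$.
\end{theorem}

Every basic closed set of constant local dimension satisfies the hypothesis of part (i). Hence $N_d$ is the exact worst-case length for spectrahedra, for convex basic closed sets, and for basic closed sets of constant local dimension. The question of Averkov and Br\"ocker therefore has a negative answer for every $d\geq3$, even for convex sets. For linear matrix inequalities, the worst-case length is linear in $d$ in the PD case and quadratic in the PSD case, and no choice of polynomials removes this gap.

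Part (i) is an existence result. Its polynomials need not be minors, and we do not bound their degrees. The ellipsoids in part (ii) are explicit.

The next theorem takes the size of the matrix into account. Let $L(m,d)$ be the largest value of $\ell(S)$ over the spectrahedra defined by pencils of size $m$ on $\R^d$.

\begin{theorem}\label{thm::size}
For all $m,d\geq1$,
\[
\tfrac14\min(m,N_d)\leq L(m,d)\leq\min(m,N_d).
\]
If $m\geq(d+1)N_d$, then $L(m,d)=N_d$.
\end{theorem}

Thus the length of \eqref{eq::charpoly} is optimal up to a constant factor, in the worst case, as soon as there are about $\sqrt m$ unknowns.

The number $N_d$ is one more than the Br\"ocker--Scheiderer bound for arbitrary basic closed sets in $\R^{d-1}$. Theorem \ref{thm::converse} explains why convexity saves so little: every such set occurs as the section of a spectrahedron in $\R^d$ by one fixed paraboloid. We use $\oplus$ for the block diagonal sum of matrices.

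\begin{theorem}[A converse of Sylvester's criterion]\label{thm::converse}
(i) Let $G$ be a symmetric matrix of polynomials on $\R^n$. There is a pencil $A$ on $\R^{n+1}$ such that $A(x,\|x\|^2)$ is congruent to $G(x)\oplus I$ for every $x\in\R^n$. Consequently, a subset of $\R^n$ is basic closed if and only if it has the form
\[
\{x: A_0+x_1A_1+\cdots+x_nA_n+\|x\|^2A_{n+1}\succeq0\}.
\]

(ii) Let $n\geq2$ and let $q$ be a polynomial on $\R^n$. Every basic closed subset of $\R^n$ has the form $\{x:A(x,q(x))\succeq0\}$ for some pencil $A$ if and only if $q$ has degree two and its quadratic part is positive or negative definite.
\end{theorem}

Without the term $\|x\|^2A_{n+1}$, even the convex set $\{x_1^4+x_2^4\leq1\}$ cannot be represented \citep{helton2007}. With it, there is no restriction at all. The usual reduction of polynomial constraints to quadratic ones introduces variables for the monomials, whereas Theorem \ref{thm::converse} keeps the original variables and enlarges the matrix. The proof of part (i) adapts to the sphere a degree-halving argument for polynomials in unitary operators, which goes back to \citet{lehner1999}; see also \citet{bordenave2023}. The proof of part (ii) uses the real zero property of determinants studied by \citet{helton2007}.

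\section{Toward criteria of optimal length}\label{sec2}

\subsection{Theoretical results}

Theorem \ref{thm::main} rests on two propositions. The first shows that $d$ nonstrict inequalities can be chosen to be correct outside a set of codimension two.

\begin{proposition}\label{prop::codim}
Let $S\subseteq\R^d$ be nonempty, basic closed, and equal to the closure of its interior. There are a list $f$ of $d$ polynomials and an algebraic set $Z$ of dimension at most $d-2$, empty if $d=1$, such that
\[
S\subseteq\{f\geq0\}\subseteq S\cup Z.
\]
Moreover, $Z$ contains every point at which two of the $f_i$ vanish.
\end{proposition}

\begin{example}
For a symmetric $2\times2$ matrix $X$ we have $d=3$. The inequalities $X_{1,1}\geq0$ and $\det(X)\geq0$ hold for all PSD matrices. The only other matrices that satisfy them have $X_{1,1}=X_{1,2}=0$ and $X_{2,2}<0$, so we may take $Z$ to be a line. One more inequality, $X_{2,2}\geq0$, removes them.
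\end{example}

The second proposition concerns a nonconvex set defined by polynomials of degree at most two. For $n\geq1$, put $a_k=n+1-k$ and
\begin{equation}\label{eq::stair}
T_n=\{x\in\R^n:\ x_k\geq0\ \ (1\leq k\leq n),\quad x_k(x_j-a_k)\geq0\ \ (1\leq k<j\leq n)\}.
\end{equation}
The interior of $T_n$ contains every point whose coordinates all exceed $n$.

\begin{proposition}\label{prop::stair}
If $T_n=\{f\geq0\}$ for a finite list $f$ of real-analytic functions on $\R^n$, then at least $n(n+1)/2$ of them are not identically zero.
\end{proposition}

The set $T_n$ is modeled on the examples of \citet{scheiderer1989}. Our proof of Proposition \ref{prop::stair} is an elementary form of the standard argument with fans \citep[Chapter VI]{andradas1996}.

\subsection{General method}\label{sec::method}

For $d\geq3$ and a set $S$ as in Proposition \ref{prop::codim}, we obtain a criterion in three steps:
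\begin{enumerate}
\item describe a dense open subset of $S$ by $d$ strict inequalities, using Theorem \ref{thm::bs}(i);
\item make the $d$ polynomials squarefree and pairwise coprime, and then relax the inequalities to nonstrict ones;
\item correct the resulting error on $Z$ with $(d-1)(d-2)/2$ further inequalities.
\end{enumerate}
The total is $d+(d-1)(d-2)/2=N_d$. Steps 1 and 3 follow the usual proof of Theorem \ref{thm::bs}(ii). Step 2 lets us skip dimension $d-1$.

For the lower bound, we place $T_{d-1}$ on the unit sphere and extend each of its inequalities to a convex one. Let $d\geq2$ and $0<\epsilon\leq1/d$. For $\xi\in\R^d$, put
\[
q_{kk}(\xi)=\xi_k\quad(1\leq k\leq d-1),\qquad
q_{kj}(\xi)=\xi_k\{\xi_j-(d-k)(1-\xi_d)\}\quad(1\leq k<j\leq d-1),
\]
and define
\begin{equation}\label{eq::ellipsoids}
S_d=\{\xi\in\R^d:\ \|\xi\|^2\leq1,\quad \|\xi\|^2-\epsilon q_{kj}(\xi)\leq1\ \ (1\leq k\leq j\leq d-1)\}.
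\end{equation}
The quadratic part of $q_{kj}$ is at most $d\|\xi\|^2/2$ in absolute value. So each of the $N_d$ inequalities in \eqref{eq::ellipsoids} defines an ellipsoid with the origin in its interior. An ellipsoid $\{\xi:(\xi-c)^\T Q^{-1}(\xi-c)\leq1\}$ with $Q\succ0$ is the spectrahedron of the pencil
\begin{equation}\label{eq::ellpencil}
M(\xi)=\begin{pmatrix}1&(\xi-c)^\T\\ \xi-c&Q\end{pmatrix}.
\end{equation}
Hence $S_d$ is a compact spectrahedron with nonempty interior, defined by a pencil of size $(d+1)N_d$. It is the set in Theorem \ref{thm::main}(ii). For small $\epsilon$ it is arbitrarily close to the unit ball, which needs only one inequality.

\subsection{Example: three unknowns}

For $d=3$ and $\epsilon=1/3$, the set $S_3$ is given by
\[
\|\xi\|^2\leq1,\qquad 3\|\xi\|^2\leq3+\xi_1,\qquad 3\|\xi\|^2\leq3+\xi_2,\qquad 3\|\xi\|^2\leq3+\xi_1(\xi_2+2\xi_3-2).
\]
In stereographic coordinates, its intersection with the unit sphere is
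\[
T_2=\{x_1\geq0,\ x_2\geq2\}\cup\{x_1=0,\ 0\leq x_2\leq2\},
\]
a quadrant with a segment attached at its corner. Any criterion for $S_3$ contains a polynomial that vanishes on the sphere. The corner forces two others to vanish on the circle corresponding to $x_1=0$. A fourth is needed to end the segment. Thus $S_3$ needs four inequalities, although its interior needs at most three, as does every polyhedron in $\R^3$.

\section{Application 1: the range of missing entries in matrix completion}\label{sec3}

Consider a partially observed symmetric matrix with an observed diagonal. Its graph joins $i$ and $j$ when the $(i,j)$ entry is observed. If the graph is chordal, then a PSD or PD completion exists exactly when all fully observed principal submatrices are PSD or PD, respectively \citep{grone1984}. Nonchordal graphs behave differently. For instance, \citet{laurent2026} show that the set of completable observed values, with unit diagonal, is then not a spectrahedron.

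\citet{zhang2025} fix the observed values and study the range of some of the missing entries. In their $5\times5$ example, two missing entries range over the intersection of two elliptic regions. In general, choose $d$ missing entries $x_1,\ldots,x_d$ whose positions make the graph chordal when they are added to it. Their PSD range is the set of $x\in\R^d$ that extend to a PSD completion, and their PD range is defined likewise.

\begin{corollary}\label{cor::completion}
For $d$ missing entries that make the graph chordal, the PD range is described by $d$ strict polynomial inequalities, and the PSD range has a criterion of length $N_d$. For every $d\geq1$, the length $N_d$ is necessary for some partial matrix that has a PD completion and has all $d$ chosen entries in one row.
\end{corollary}

Hence, for every $d\geq3$, no general method can describe the PSD range by a fixed list with one polynomial inequality for each missing entry.

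\section{Application 2: nonlinear semidefinite programs}\label{sec4}

Consider the problem
\begin{equation}\label{eq::nsdp}
\min_{x\in\R^d}\ \varphi(x)\quad\text{subject to}\quad G(x)\succeq0,
\end{equation}
where $G$ is a symmetric matrix of polynomials. Scalar polynomial inequalities and equations can be included as diagonal blocks of $G$. Let $S$ be the feasible set.

First, we can replace the matrix constraint by scalar ones. If $S$ is convex, then $N_d$ polynomial constraints suffice by Theorem \ref{thm::main}(i), with no division into cases. The same holds if Robinson's constraint qualification is satisfied on $S$, that is, if each $x\in S$ has a direction $v$ with $G(x)+DG(x)v\succ0$. In that case,
\[
G(x+tv)=(1-t)G(x)+t\{G(x)+DG(x)v\}+O(t^2)\succ0
\]
for small $t>0$, so $S$ is the closure of its interior. By Theorem \ref{thm::main}(ii), the number $N_d$ cannot be lowered even for linear semidefinite programs. By \eqref{eq::charpoly}, the set $S_d$ also has no description by a polynomial matrix inequality of size less than $N_d$, whatever its degree.

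Second, we can go in the opposite direction and isolate the nonlinearity of the constraint. By Theorem \ref{thm::converse}(i), every problem \eqref{eq::nsdp} is equivalent to
\[
\min_{x\in\R^d,\ y\in\R}\ \varphi(x)\quad\text{subject to}\quad A(x,y)\succeq0,\quad y=\|x\|^2,
\]
for some pencil $A$. This form has one additional variable and one nonlinear constraint, which is the same for all problems. The matrices $A(x,\|x\|^2)$ and $G(x)$ have the same nullity and the same number of negative eigenvalues. The pencil can be much larger than $G$, and we make no claim about computational cost.

\section{Proofs}

\subsection{Lemmas}

We use the following form of the \L ojasiewicz inequality; see \citet[Section 2.6]{bochnak1998} or \citet[Theorem 2.1]{averkov2012}.

\begin{lemma}\label{lem::loj}
Let $F\subseteq\R^d$ be closed and semialgebraic. Let $u,v$ be polynomials such that $u$ vanishes at every zero of $v$ in $F$. Then there are an integer $K\geq1$ and a polynomial $p$, positive on $\R^d$, such that $|u|^K\leq p|v|$ on $F$.
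\end{lemma}

Since $|u|\leq1+u^2$, we can increase $K$ by changing $p$. In particular, we may take $K$ odd.

In the next lemma, a nonzero constant counts as squarefree and as coprime to every polynomial.

\begin{lemma}\label{lem::coprime}
For every list $f$ of $k$ nonzero polynomials, there is a list $\tilde f$ of $k$ nonzero, squarefree, pairwise coprime polynomials such that $\{f>0\}$ and $\{\tilde f>0\}$ agree outside the zero set of a nonzero polynomial.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::coprime}]
Removing a square factor $r^2$ from a polynomial does not change its sign outside the zero set of $r$. This proves the case $k=1$. By induction, we may assume that all $f_i$ are squarefree and that $f_1,\ldots,f_{k-1}$ are pairwise coprime.

Suppose that $i<k$ and that $f_k$ is coprime to $f_1,\ldots,f_{i-1}$. We modify $f_i$ and $f_k$ so that they become coprime and all the preceding properties are kept. Write $f_i=ha$ and $f_k=hb$, where $h$ is a greatest common divisor. Because $f_i$ and $f_k$ are squarefree, $h,a,b$ are squarefree and pairwise coprime.

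An irreducible polynomial divides $a+tb$ for at most one real $t$, since otherwise it would divide both $a$ and $b$. So we can choose $t>0$ such that $a+tb$ is nonzero and coprime to $f_1\cdots f_k$. At every point,
\[
ha>0\ \text{ and }\ hb>0\quad\Longleftrightarrow\quad h(a+tb)>0\ \text{ and }\ ab>0.
\]
Write $a+tb=cr^2$ with $c$ squarefree, and replace $(f_i,f_k)$ by $(hc,ab)$. This changes $\{f>0\}$ only within the zero set of $r$.

The polynomials $hc$ and $ab$ are squarefree and coprime to each other. For $j<k$ with $j\neq i$, both $h$ and $c$ are coprime to $f_j$. For $j<i$, both $a$ and $b$ are coprime to $f_j$, since they divide the former $f_i$ and $f_k$. Performing this step for $i=1,\ldots,k-1$ proves the lemma.
\end{proof}

Below we use repeatedly that a real-analytic function on an affine space either vanishes identically or has a nowhere dense zero set.

\begin{lemma}\label{lem::corner}
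Let $f_1,\ldots,f_N$ be real-analytic functions on $\R^k$, none identically zero. Suppose that, near the origin, $\{f\geq0\}$ coincides with
\[
\{z:z_1=0\}\cup\{z:z_1\geq0,\ldots,z_k\geq0\}.
\]
Then at least $k$ of the $f_i$ vanish identically on the hyperplane $z_1=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::corner}]
Order exponent vectors lexicographically, comparing the exponent of $z_1$ first. Let $c_iz^{\alpha_i}$ be the nonzero term with the smallest exponent in the Taylor series of $f_i$ at the origin. Choose an integer $M\geq2$ larger than all entries of all $\alpha_i$, and put $w_j=M^{k-j}$. If $\beta$ is lexicographically larger than $\alpha_i$ and first differs from it in position $j$, then
\[
w^\T(\beta-\alpha_i)\geq M^{k-j}-(M-1)\sum_{l>j}M^{k-l}=1.
\]
Therefore, for every $\eta\in\{-1,1\}^k$,
\begin{equation}\label{eq::leading}
f_i(\eta_1s^{w_1},\ldots,\eta_ks^{w_k})=c_i\eta^{\alpha_i}s^{w^\T\alpha_i}\{1+O(s)\}\qquad\text{as }s\downarrow0.
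\end{equation}
For small $s>0$, the point in \eqref{eq::leading} belongs to $\{f\geq0\}$ exactly when $\eta=(1,\ldots,1)$. Hence all $c_i$ are positive, and every other $\eta$ satisfies $\eta^{\alpha_i}=-1$ for some $i$. Equivalently, no nonzero vector in $\mathbb F_2^k$ is orthogonal to all $\alpha_i$ modulo $2$. So at least $k$ of the $\alpha_i$ have an odd entry.

Suppose that $f_i$ does not vanish identically on $z_1=0$. Then $c_iz^{\alpha_i}$ does not involve $z_1$, and it is also the first term of $f_i(0,z_2,\ldots,z_k)$. This function is nonnegative near the origin. Applying \eqref{eq::leading} to it gives $\eta^{\alpha_i}=1$ for all $\eta$, so all entries of $\alpha_i$ are even. Thus each $f_i$ for which $\alpha_i$ has an odd entry vanishes identically on $z_1=0$.
\end{proof}

\begin{lemma}\label{lem::sphere}
Let $H$ be a symmetric matrix of polynomials on $\R^d$. There is a pencil $P$ on $\R^d$ such that $P(\xi)$ is congruent to $H(\xi)\oplus I$ whenever $\|\xi\|=1$.
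\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem::sphere}]
Suppose that $H$ has size $s$ and degree at most $2k$, where $k\geq1$. Stack the tensor powers of $\xi$ into the column vector
\[
w(\xi)=(k+1)^{-1/2}\,(1,\ \xi,\ \xi^{\otimes2},\ \ldots,\ \xi^{\otimes k}),
\]
and put $W(\xi)=w(\xi)\otimes I_s$. Then $W^\T W=I_s$ on the unit sphere.

Every monomial of degree at most $2k$ is a constant multiple of a product of two entries of $w$. So $H=W^\T CW$ for a constant matrix $C$. Because $H$ is symmetric, we may replace $C$ by $(C+C^\T)/2$. Choose $\theta$ with $\theta I-C\succeq0$, and write $\theta I-C=R^\T R$. On the unit sphere, we then have $H=\theta I_s-(RW)^\T(RW)$. This is the Schur complement of the lower right block in
\[
H'=\begin{pmatrix}\theta I_s&(RW)^\T\\ RW&I\end{pmatrix}.
\]
Hence $H'(\xi)$ is congruent to $H(\xi)\oplus I$ on the unit sphere, and $H'$ has degree at most $k$. Start with $k$ a power of two, and repeat until the degree is at most one.
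\end{proof}

\subsection{Proofs of Propositions \ref{prop::codim}--\ref{prop::stair}}

\begin{proof}[Proof of Proposition \ref{prop::codim}]
Write $S=\{g\geq0\}$ with all $g_j$ nonzero. The set $\{g>0\}$ is dense in the interior of $S$, so its closure is $S$. By Theorem \ref{thm::bs}(i), it is defined by $d$ strict inequalities. Their polynomials are nonzero because the set is nonempty. Two open sets that agree outside the zero set of a nonzero polynomial have the same closure. So Lemma \ref{lem::coprime} gives squarefree, pairwise coprime polynomials $f_1,\ldots,f_d$ such that $S$ is the closure of $\{f>0\}$. In particular, $S\subseteq\{f\geq0\}$.

Put $\Phi=f_1\cdots f_d$ and $Z=\{x:\Phi(x)=0,\ \nabla\Phi(x)=0\}$. Since $\Phi$ is squarefree, it has no nonconstant factor in common with all its partial derivatives. Hence $Z$ has dimension at most $d-2$, and is empty if $d=1$. By the product rule, $Z$ contains every point at which two of the $f_i$ vanish.

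Let $x\in\{f\geq0\}\setminus Z$. Either all $f_i$ are positive at $x$, or exactly one vanishes there and has a nonzero gradient. In the second case, a small step along that gradient makes all $f_i$ positive. In both cases, $x$ lies in the closure of $\{f>0\}$, which is $S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop::stair}]
Let $V_k=\{x\in\R^n:x_1=\cdots=x_k=0\}$, with $V_0=\R^n$. Fix $1\leq k\leq n$, and use on $V_{k-1}$ the coordinates
\[
z=(x_k,\ x_{k+1}-a_k,\ \ldots,\ x_n-a_k)\in\R^{n-k+1}.
\]
Consider the inequalities $x_l\geq0$ and $x_l(x_j-a_l)\geq0$ of \eqref{eq::stair}. For $l<k$, they hold identically on $V_{k-1}$. For $l>k$, they are strict at $z=0$, because $a_k>a_l>0$. For $l=k$, they read $z_1\geq0$ and $z_1z_i\geq0$ for $i\geq2$. Thus, near $z=0$, the set $T_n\cap V_{k-1}$ has the form in Lemma \ref{lem::corner}.

Apply that lemma to the members of $f$ that do not vanish identically on $V_{k-1}$. At least $n-k+1$ of them vanish identically on $V_k$. Since the $V_k$ are nested, no member is counted for two values of $k$. The total is at least $\sum_{k=1}^n(n-k+1)=n(n+1)/2$.
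\end{proof}

\subsection{Proofs of Theorems \ref{thm::main}--\ref{thm::converse} and Corollary \ref{cor::completion}}

We use the inverse stereographic projection from $\R^n$ to the unit sphere of $\R^{n+1}$,
\[
\sigma(x)=\frac{(2x,\ \|x\|^2-1)}{\|x\|^2+1}.
\]
If $\xi=\sigma(x)$ and $\lambda=2/(\|x\|^2+1)$, then
\begin{equation}\label{eq::stereo}
(\xi_1,\ldots,\xi_n)=\lambda x,\qquad 1-\xi_{n+1}=\lambda>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm::main}(i)]
First suppose that $S$ has empty interior. Its Zariski closure $V$ has dimension at most $d-1$. Let $v$ be a sum of squares with zero set $V$. If $V$ is finite or empty, then $S=V=\{-v\geq0\}$. Otherwise, Theorem \ref{thm::bs}(ii) describes $S$ within $V$ by at most $d(d-1)/2$ inequalities. Adding $-v\geq0$ gives $\ell(S)\leq N_d$.

Now suppose that $S$ is nonempty and is the closure of its interior. Take $f$ and $Z$ from Proposition \ref{prop::codim}. If $d=1$, then $S=\{f_1\geq0\}$. Two cases remain.

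\medskip\noindent\textbf{Case 1: $d\geq3$.} There is a list $h$ of $r=(d-1)(d-2)/2$ polynomials with $S\cap Z=Z\cap\{h\geq0\}$. This follows from Theorem \ref{thm::bs}(ii) if $Z$ has positive dimension, and from interpolation otherwise, since $r\geq1$.

Let $v$ be a sum of squares with zero set $Z$. On the closed set $F_j=S\cap\{h_j\leq0\}$, every zero of $v$ is a zero of $h_j$. By Lemma \ref{lem::loj}, there are an odd integer $K_j$ and a positive polynomial $p_j$ with $|h_j|^{K_j}\leq p_jv$ on $F_j$. Therefore
\[
\tilde h_j=h_j^{K_j}+p_jv
\]
is nonnegative on all of $S$, and it has the same sign as $h_j$ on $Z$. A point outside $S\cup Z$ violates some $f_i\geq0$, and a point of $Z\setminus S$ violates some $\tilde h_j\geq0$. So $(f,\tilde h)$ is a criterion of length $d+r=N_d$.

\medskip\noindent\textbf{Case 2: $d=2$.} The sets $B=\{f\geq0\}\setminus S$ and $C=S\cap\{f_1=f_2=0\}$ lie in $Z$, so they are finite. Put
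\[
b(x)=\prod_{\beta\in B}\|x-\beta\|^2,\qquad c(x)=\prod_{\gamma\in C}\|x-\gamma\|^2,
\]
where an empty product is $1$. On $S$, the polynomial $b(f_1+f_2)$ is nonnegative and vanishes only on $C$. By Lemma \ref{lem::loj}, there are $K\geq1$ and a positive polynomial $p$ such that
\[
h=pb(f_1+f_2)-c^K
\]
is nonnegative on $S$. The product $f_1f_2$ is also nonnegative on $S$.

Let $x\notin S$ satisfy $f_1(x)f_2(x)\geq0$. Either $x\in B$, so that $b(x)=0$, or $f_1(x)+f_2(x)<0$. In both cases $h(x)\leq-c(x)^K<0$, because $C\subseteq S$. So $(f_1f_2,h)$ is a criterion of length $2=N_2$.

\medskip
Finally, a spectrahedron is basic closed and convex, and a closed convex set with nonempty interior is the closure of its interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::main}(ii)]
For $d=1$, take $S=[-1,1]$. For $d\geq2$, take $S=S_d$ from \eqref{eq::ellipsoids}, which has a criterion of length $N_d$, and put $n=d-1$. On the unit sphere, the inequalities in \eqref{eq::ellipsoids} reduce to $q_{kj}\geq0$. By \eqref{eq::stereo},
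\[
q_{kk}(\sigma(x))=\lambda x_k,\qquad q_{kj}(\sigma(x))=\lambda^2x_k(x_j-a_k)\quad(k<j).
\]
Hence $\sigma(x)\in S_d$ if and only if $x\in T_n$.

Suppose that $S_d=\{f\geq0\}$ for real-analytic functions $f_1,\ldots,f_N$ on $\R^d$. The functions $f_i\circ\sigma$ are real-analytic on $\R^n$ and describe $T_n$. By Proposition \ref{prop::stair}, at least $n(n+1)/2$ of them are not identically zero.

At least one of them is identically zero. Otherwise, there is a point $x$ in the interior of $T_n$ at which none of them vanishes. All $f_i$ are then positive at $\sigma(x)$, so $\sigma(x)$ is an interior point of $S_d$. This is impossible because $S_d$ lies in the unit ball. Therefore $N\geq1+n(n+1)/2=N_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::size}]
The upper bound follows from \eqref{eq::charpoly} and Theorem \ref{thm::main}(i). The function $L$ is nondecreasing in both arguments, because we can add identity blocks and unused variables. So the pencil of size $(d+1)N_d$ for the set in Theorem \ref{thm::main}(ii) proves the last assertion.

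We next show that, for $n\geq1$,
\begin{equation}\label{eq::small}
L(n^2+2n,\,2n)\geq n(n+3)/2.
\end{equation}
Let $S$ consist of the points $(x,y)\in\R^{2n}$ with
\[
x_k\geq0,\quad y_k\geq x_k^2\quad(1\leq k\leq n),\qquad
y_k+y_j-2a_kx_k\geq(x_k-x_j)^2\quad(1\leq k<j\leq n).
\]
An inequality $c\geq b^2$ with affine $b,c$ is equivalent to $\left(\begin{smallmatrix}1&b\\ b&c\end{smallmatrix}\right)\succeq0$. So $S$ is defined by a pencil of size $n+2n+n(n-1)=n^2+2n$. The substitution $u_k=y_k-x_k^2$ is a polynomial change of coordinates with a polynomial inverse. It turns the inequalities into
\[
x_k\geq0,\qquad u_k\geq0,\qquad 2x_k(x_j-a_k)+u_k+u_j\geq0.
\]
Let $f$ be a criterion for $S$ in these coordinates, and put $U_k=\{u_1=\cdots=u_k=0\}$, with $U_0=\R^{2n}$. Since $S\cap U_n$ is a copy of $T_n$, at least $n(n+1)/2$ members of $f$ do not vanish identically on $U_n$.

For each $1\leq k\leq n$, some member of $f$ vanishes identically on $U_k$ but not on $U_{k-1}$. Suppose otherwise. The points of $U_k$ with $x$ in the interior of $T_n$ and $u_j>0$ for $j>k$ form a nonempty open subset of $U_k$ contained in $S$. Choose such a point at which every member of $f$ that is not identically zero on $U_k$ is positive. The other members vanish on $U_{k-1}$, so $S$ contains a neighborhood of this point in $U_{k-1}$. That contradicts $u_k\geq0$. We have found $n$ further members of $f$, which proves \eqref{eq::small}.

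Given $m$ and $d$, let $n\geq0$ be the largest integer with $n^2+2n\leq m$ and $2n\leq d$. Then either $m\leq n^2+4n+2$, or $d\leq2n+1$ and hence $N_d\leq2n^2+n+1$. If $n\geq1$, both bounds are at most $2n(n+3)$, which is at most $4L(m,d)$ by \eqref{eq::small}. If $n=0$, then $\min(m,N_d)\leq2$, while $L(m,d)\geq1$. The lower bound follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::converse}(i)]
Let $\delta$ be a nonnegative integer that is at least the degree of $G$. Then
\[
H(\xi)=(1-\xi_{n+1})^\delta\,G\!\left(\frac{\xi_1}{1-\xi_{n+1}},\ldots,\frac{\xi_n}{1-\xi_{n+1}}\right)
\]
is a symmetric matrix of polynomials on $\R^{n+1}$. By \eqref{eq::stereo}, $H(\sigma(x))=\lambda^\delta G(x)$. Let $P(\xi)=P_0+\sum_i\xi_iP_i$ be the pencil from Lemma \ref{lem::sphere}, and define the pencil
\[
A(x,y)=(y+1)P_0+2\sum_{i=1}^nx_iP_i+(y-1)P_{n+1}.
\]
Then $A(x,\|x\|^2)=(\|x\|^2+1)P(\sigma(x))$, which is congruent to $G(x)\oplus I$. Taking $G$ diagonal represents every basic closed set. Conversely, every set of the displayed form is basic closed by \eqref{eq::charpoly}.
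\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::converse}(ii)]
If $q$ has degree two and a definite quadratic part, then $\|Rx\|^2$ is an affine function of $(x,q(x))$ for some invertible matrix $R$. So sufficiency follows from part (i) in the coordinates $Rx$. For necessity, suppose that every basic closed set has the stated form.

\medskip\noindent\textbf{Step 1.} No three distinct points of the graph of $q$ are collinear. Otherwise, let $(a,q(a))$ and $(b,q(b))$ be the outer two. The set $\{a,b\}$ is basic closed, but a spectrahedron that contains the outer points also contains the middle one. This contradicts the assumption.

Consequently, on any line in $\R^n$, the second divided differences of $q$ at distinct points never vanish. By continuity they have a constant sign. So the restriction of $q$ to the line is strictly convex or strictly concave, and has even degree at least two. In particular, $q$ has degree at least two. If its degree is exactly two, its quadratic part vanishes in no direction and is therefore definite.

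\medskip\noindent\textbf{Step 2.} Suppose that $q$ has degree greater than two. After a linear change of coordinates, and after replacing $q$ by $-q$ if necessary, the polynomial $p(t)=q(t,0,\ldots,0)$ is strictly convex of degree at least four. Choose $y_0>\min p$. Then $p-y_0$ has exactly two real roots $t_1<t_2$, and $p'(t_1)<0<p'(t_2)$. Both roots are simple, so $p-y_0$ also has a nonreal root $t_0$.

The real polynomial $r(t)=(t-t_0)(t-\bar t_0)$ is positive on $\R$. Put
\[
T=\{x\in\R^n:x_2\leq r(x_1)\},
\]
and let $A$ be a pencil with $T=\{x:A(x,q(x))\succeq0\}$. Let $S\subseteq\R^{n+1}$ be its spectrahedron, and put $e=(1,0,\ldots,0)$.

The points $t_1e$ and $t_2e$ are interior to $T$, and the gradients of $q$ at these points differ. So the map
\[
(x,x')\longmapsto\tfrac12\,(x+x',\ q(x)+q(x'))
\]
has a surjective derivative at $(t_1e,t_2e)$. It maps $T\times T$ into $S$ by convexity. Hence $z=(t_*e,y_0)$, with $t_*=(t_1+t_2)/2$, is an interior point of $S$.

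If $A(z)v=0$, then the affine function $v^\T A(\cdot)v$ is nonnegative near $z$ and vanishes at $z$, so it vanishes identically. Since $A$ is PSD near $z$, we get $A(\cdot)v=0$ near $z$, and hence everywhere. After removing this common kernel, we may assume that $A(z)\succ0$. Then
\[
\det A(te,y_0)=\det A(z)\,\det\{I+(t-t_*)B\}
\]
for a real symmetric matrix $B$. This polynomial in $t$ has no nonreal root.

On the other hand, $\gamma(t)=(t,r(t),0,\ldots,0)$ lies on the boundary of $T$ for every real $t$. So $A(\gamma(t),q(\gamma(t)))$ is PSD but not PD, and its determinant is the zero polynomial in $t$. At $t=t_0$ we have $\gamma(t_0)=t_0e$ and $q(t_0e)=y_0$. Therefore $\det A(t_0e,y_0)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor::completion}]
Once $x$ is specified, the graph is chordal. Let $A(x)$ be the block diagonal sum of the principal submatrices indexed by its maximal cliques. By \citet{grone1984}, the PD and PSD ranges are $\{x:A(x)\succ0\}$ and $\{x:A(x)\succeq0\}$. The upper bounds follow from Theorems \ref{thm::bs}(i) and \ref{thm::main}(i).

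For sharpness, put $N=N_d$, and let $M_1,\ldots,M_N$ be the pencils \eqref{eq::ellpencil} of the ellipsoids in Theorem \ref{thm::main}(ii). Define
\[
Y(x)=\begin{pmatrix}\rho&x^\T\\ x&\rho I_d\end{pmatrix}.
\]
Each difference $Y(x)-M_l(x)$ is independent of $x$, and it is PSD when $\rho$ is large. Write it as $R_lR_l^\T$ with $R_l$ square, and consider the partial matrix
\[
\begin{pmatrix}
Y(x)&R_1&\cdots&R_N\\
R_1^\T&I& &?\\
\vdots& &\ddots& \\
R_N^\T&?& &I
\end{pmatrix},
\]
in which $x$ and all blocks between two different identity blocks are missing. The entries of $x$ lie in the first row. Once they are specified, the graph consists of $N$ cliques glued along a common clique, so it is chordal.

In the $l$th clique, the Schur complement of the identity block is $Y(x)-R_lR_l^\T=M_l(x)$. So the PSD range of $x$ is the intersection of the $N$ ellipsoids, which needs $N_d$ inequalities. Since all $M_l(0)$ are PD, the partial matrix has a PD completion.
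\end{proof}

\end{document}
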